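# The Connection Between Memory, Label Noise and Statistical-Query Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical-query (SQ) algorithms tolerate random label noise, and they do so with very little memory. Whether these properties characterize SQ learning has been asked for noise by Kearns, and for memory by Steinhardt, Valiant and Wager. We show that together they do, for every fixed input distribution.

Suppose labels are flipped with probability $(1-\delta)/2$. Consider an algorithm that uses polynomially many examples, and whose memory times number of passes grows at most like $\delta^{-2+c}$ for some $c>0$. We prove that it can be simulated with polynomially many statistical queries. The exponent $2$ is optimal.

In the agnostic setting we obtain more. A class that can be learned to excess error $\epsilon$ with polynomially many examples and memory $\mathrm{poly}(n)\,\epsilon^{-2+c}$ is approximated, to every inverse-polynomial accuracy, by a polynomial-size kernel class. The results are unconditional, and apply to stochastic gradient descent on networks of any depth.

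## 1 Introduction

Much of the evidence that a learning problem is hard comes from lower bounds in the statistical-query model. Such bounds apply only to algorithms that access the data through approximate averages. It is therefore important to know which algorithms can be rewritten in this form.

SQ algorithms have two well-known properties. They tolerate random classification noise, and Kearns (1998) asked whether every noise-tolerant learner can be replaced by an SQ learner. They also run in small memory, and Steinhardt, Valiant and Wager (2016) raised the corresponding question for memory.

Neither property suffices by itself. Parities are not SQ learnable, yet they can be learned from polynomially many noisy examples, and from clean examples with quadratic memory. The same example shows why general statements about stochastic gradient descent (SGD) are difficult: with batches of size one, SGD can emulate any polynomial-time learner (Abbe and Sandon, 2020).

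The picture changes when we ask how the memory scales with the noise. Let each label be flipped with probability $(1-\delta)/2$. An SQ algorithm pays for this with a counter of $O(\log(1/\delta))$ additional bits. A learner that stores its sample pays a factor of $\delta^{-2}$. In this work we show that *every power saving over storing the sample comes from statistical queries*.

Our starting point is an idea of Malach, Yehudai, Shalev-Shwartz and Shamir (2021). If an algorithm fails on every large almost-orthogonal family of targets, then a maximal almost-orthogonal family among the targets it learns is small. That family is a kernel which weakly approximates all of those targets. They applied this to SQ algorithms. We prove the required failure statement for arbitrary small-memory algorithms, and apply their argument to all the label distributions that such an algorithm can tell apart from a given reference.

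We make the following contributions:

1. **Memory and kernels:** If a small-memory algorithm distinguishes a noisy label distribution from a reference, then the difference correlates with one of polynomially many fixed features. This holds for any number of passes, as long as passes times memory is small.
2. **SQ learning:** A class is SQ learnable if and only if it is learnable under noise with polynomially many examples and passes times memory $\delta^{-2+c}$, up to factors polynomial in the other parameters. This fails for $c=0$.
3. **Agnostic learning:** Agnostic learning with subquadratic memory in $1/\epsilon$ requires a polynomial-size kernel class that approximates the targets with vanishing error.
4. **Examples:** We derive multi-pass memory lower bounds, with the optimal exponent, for noisy parities and for agnostically learning conjunctions and halfspaces.

As in Malach et al. (2021), the input distribution is fixed and known, and we count queries rather than running time. Our results answer the memory question for noise-tolerant and for agnostic learning. They do not address noiseless learning with memory below the quadratic threshold for parities.

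### 1.1 Related Works

**Noise and statistical queries.** Blum, Kalai and Wasserman (2003) separated polynomial-time learning at a constant noise rate from SQ learning. Feldman (2017) gave a separation when the input distribution is unknown. For a fixed distribution, weak SQ learning is characterized by almost-orthogonal families (Blum et al., 1994), and strong learning by such families around a reference function (Szörényi, 2009; Feldman, 2012). Our simulation uses the iterative update from Feldman's characterization.

**Memory lower bounds.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many examples. Garg, Raz and Tal (2018) extended this to classes defined by extractors. Gonen, Lovett and Moshkovitz (2020) used such bounds to relate noiseless bounded-memory learning to the SQ dimension in a restricted range of parameters.

The closest work to ours is by Garg, Kothari, Liu and Raz (2021). They show that noise multiplies the one-pass extractor bound by $1/\delta$, and conjecture that $n^2/\delta^2$ is the right bound for parities. We do not prove that conjecture, and claim nothing new for one pass over noisy parities. Our contribution is the exponent $2$ for every class that is not SQ learnable, and for any number of passes.

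Multi-pass bounds for noiseless parities were proved for two passes (Garg, Raz and Tal, 2019) and for constantly many (Lyu, Tal, Wu and Yang, 2023). Dagan and Shamir (2018) allow many passes, but need the signal to be polynomially small in the number of alternatives. We need the opposite regime, with far more alternatives than examples.

**Agnostic learning and approximation.** $L_1$ approximation by few features suffices for agnostic learning (Kalai et al., 2008). Polynomial features are essentially optimal for SQ algorithms under product and Gaussian distributions (Dachman-Soled et al., 2015; Diakonikolas et al., 2021), but not in general (Feldman and Kothari, 2015; Bun and Steinke, 2015). The equivalence between agnostic SQ learning and kernels in Thm. 5 can be viewed as the linear-programming dual of a characterization by Feldman (2012). To our knowledge, kernels were not previously known to be necessary for general small-memory learners.

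**Techniques.** Bounding the low-degree Fourier weight of a short message goes back to Kahn, Kalai and Linial (1988) and Gavinsky et al. (2007). Our expansion of the likelihood ratio is modeled on the decomposition of branching programs by Forbes and Kelley (2018). Truncation is standard in the line of work following Raz (2016). Conditioning on the states at the ends of passes is also used by Braverman et al. (2024).

## 2 Definitions and Notations

### 2.1 Preliminaries

Let $\mathcal X$ be a finite input space and $\mathcal D$ a distribution on it. We write $\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)g(x)]$, and $\mathrm{TV}$ for total variation distance. Logarithms are in base $2$.

A **label function** is a map $\eta:\mathcal X\to[-1,1]$. It defines a distribution $P_\eta$ on examples $(x,y)\in\mathcal X\times\{\pm1\}$, with $x\sim\mathcal D$ and $\mathbb E[y\mid x]=\eta(x)$. Flipping each label with probability $(1-\delta)/2$ turns $P_\eta$ into $P_{\delta\eta}$.

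For a class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, the **excess error** of a hypothesis $h:\mathcal X\to\{\pm1\}$ on $\eta$ is
$$\Pr_{P_\eta}[h(x)\ne y]-\min_{f\in\mathcal F}\Pr_{P_\eta}[f(x)\neq y]=\tfrac12\Big(\max_{f\in\mathcal F}\langle\eta,f\rangle-\langle\eta,h\rangle\Big).$$
In the **realizable** setting $\eta\in\mathcal F$. In the **agnostic** setting $\eta$ is arbitrary.

A list $g_1,\dots,g_N:\mathcal X\to[-1,1]$ is **almost orthogonal** if $|\langle g_i,g_j\rangle|\le 1/N$ for all $i\ne j$. Its Gram matrix then has norm at most $2$, so
$$\sum_{i=1}^N\langle g_i,h\rangle^2\le2\qquad\text{for every }h:\mathcal X\to[-1,1].\tag{1}$$

A **statistical query** of tolerance $\tau$ is a function $\phi:\mathcal X\times\{\pm1\}\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_{P_\eta}[\phi]$.

### 2.2 Streaming Algorithms and Learnability

**Definition 1.** An **$(m,r,s)$-algorithm** $\mathcal A$ reads a sequence of $m$ examples $r$ times, in the same order each time, and keeps a state of $s\geq1$ bits. Each new state is an arbitrary function of the old state, the current example, the time, and a random seed. The output is a function of the final state and the seed. We write $\mathcal A(\eta)$ for the distribution of the output on i.i.d. examples from $P_\eta$.

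The seed is not charged to the memory, and there is no limit on computation.

**Definition 2.** Let $(\mathcal F_n,\mathcal D_n)_{n\ge2}$ be a sequence of classes and distributions, and fix either the realizable or the agnostic setting. A *learner* receives $n$ and $\alpha\in(0,1)$. For every admissible $\eta$, it must output a hypothesis with excess error at most $\alpha$ on $\eta$, with probability at least $2/3$.

- The sequence is **SQ learnable** if some learner uses $\mathrm{poly}(n,1/\alpha)$ queries to $P_\eta$, of tolerance $1/\mathrm{poly}(n,1/\alpha)$.
- A **noise-tolerant learner** also receives $\delta\in(0,1]$, and is an $(m,r,s)$-algorithm run on examples from $P_{\delta\eta}$.

For SQ learners, any constant success probability can be raised to $0.9$. Repeat the learner with accuracy $\alpha/2$, and compare the resulting hypotheses with one query each.

**Definition 3.** A **kernel class of size $q$** is a set $\{\sum_{j\le q}a_j\phi_j:\|a\|_1\le q\}$ with $\phi_j:\mathcal X\to[-1,1]$. The sequence is **kernel approximable in $L_p$** if, for all $n$ and $\alpha$, some kernel class of size $\mathrm{poly}(n,1/\alpha)$ contains a function within $L_p(\mathcal D_n)$-distance $\alpha$ of each $f\in\mathcal F_n$.

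## 3 Small-Memory Algorithms Weakly Depend on Kernel Classes

Fix an $(m,r,s)$-algorithm $\mathcal A$, a noise parameter $\delta$ and an even integer $L\ge2$. Set
$$\rho=100\,L\,\delta\sqrt{rs},\qquad \beta=\rho+12m^2\rho^L,\qquad N_0=2m^{4L^2}.\tag{2}$$
The case to keep in mind is $rs\le\delta^{-2+c}$ and $m\le\delta^{-O(1)}$, with $\delta$ small. A constant $L$ then makes $\beta$ small, and $N_0$ is polynomial in $m$.

Our main technical result is that $\mathcal A$ cannot respond to many almost-orthogonal changes of the labels.

**Theorem 1.** *Let $N\ge N_0$. Let $\psi,\eta_1,\dots,\eta_N$ be label functions such that the list $g_i=(\eta_i-\psi)/2$ is almost orthogonal. Then*
$$\frac1N\sum_{i=1}^N\mathrm{TV}\big(\mathcal A(\delta\eta_i),\mathcal A(\delta\psi)\big)\le\beta .$$

The proof is in Appendix A, and we sketch it here. We expand the likelihood ratio of the sample as a polynomial in the labels. Conditioned on any $O(rs)$ bits, its degree-$\ell$ part has size about $(\delta\sqrt{rs})^\ell$ for a typical $i$, as long as $\ell\le L$. The square root is the source of the exponent $2$.

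Higher degrees cannot be bounded in this way, since the sample as a whole may determine $i$. For them we use the fact that few bits cross every point of the stream. This factors each high-degree term into a degree-$L$ term and an earlier likelihood ratio, which we clip.

We now apply the argument of Malach et al. (2021).

**Corollary 2.** *For every label function $\psi$ there is a list of fewer than $N_0$ functions $g_j:\mathcal X\to[-1,1]$ with the following property. If $\mathrm{TV}(\mathcal A(\delta\eta),\mathcal A(\delta\psi))>\beta$, then $|\langle\eta-\psi,g_j\rangle|>2/N_0$ for some $j$.*

*Proof.* Consider the functions $(\eta-\psi)/2$ for which this distance exceeds $\beta$. Build a list of them, allowing repetitions, by appending any one whose inner products with all earlier entries are at most $1/N_0$ in absolute value. By Thm. 1 the list never reaches length $N_0$. When it cannot be extended, it has the stated property. ∎

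## 4 Noise Tolerance with Small Memory Is Equivalent to SQ Learning

Corollary 2 provides a kernel around every reference $\psi$. We use these kernels to move $\psi$ toward the true label function, until $\mathcal A$ cannot tell the two apart.

**Theorem 3.** *With the parameters in (2), there is an algorithm that makes at most $N_0^3$ statistical queries to $P_\eta$, of tolerance $1/(2N_0)$, with the following guarantee. For every label function $\eta$ and all valid answers, its output distribution is within total variation distance $\beta$ of $\mathcal A(\delta\eta)$.*

The theorem makes no assumption about what $\mathcal A$ computes. Applied to learners, it gives our main result.

**Theorem 4.** *In both the realizable and the agnostic setting, the following are equivalent.*

**(a)** *$(\mathcal F_n,\mathcal D_n)$ is SQ learnable.*

**(b)** *It has a one-pass noise-tolerant learner with*
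$$m\le\mathrm{poly}(n,1/\alpha)\,\delta^{-2},\qquad s\le\mathrm{poly}(n,1/\alpha)+O(\log(1/\delta)).$$

**(c)** *For some constant $c>0$, it has a noise-tolerant learner with*
$$m\le\mathrm{poly}(n,1/\alpha,1/\delta),\qquad rs\le\mathrm{poly}(n,1/\alpha)\,\delta^{-2+c}.$$

Both proofs are in Appendix B. The implication from (a) to (b) is Kearns's simulation. The new part is that (c) implies (a).

**Remark.**

1. *The exponent is optimal.* Suppose that $\log|\mathcal F_n|$ and $\log|\mathcal X_n|$ are polynomial in $n$. Storing $O(\log|\mathcal F_n|/(\alpha\delta)^2)$ examples and minimizing the empirical error satisfies (c) with $c=0$. This includes parities, for which (a) is false.
2. *There are no intermediate powers.* If the dependence of the memory on the noise can be reduced to $\delta^{-1.99}$, then it can be reduced to $O(\log(1/\delta))$.

## 5 Agnostic Learning with Small Memory Requires a Kernel

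In the realizable setting, Malach et al. (2021) obtain a kernel with an inverse-polynomial advantage over the trivial predictor. An agnostic learner must also succeed on every label function that is only slightly correlated with the class. Applying the same argument to this larger family, and then dualizing, yields approximation with vanishing error.

**Theorem 5.** *In the agnostic setting, conditions (a)–(c) are also equivalent to:*

**(d)** *$(\mathcal F_n,\mathcal D_n)$ is kernel approximable in $L_1$.*

An agnostic learner is automatically noise tolerant, so we can state the consequence without reference to noise. Say that a sequence is **agnostically learnable with subquadratic memory** if, for some $c>0$, excess error $\epsilon$ can be reached with probability $2/3$ on every $P_\eta$ by an $(m,r,s)$-algorithm with
$$m\le\mathrm{poly}(n,1/\epsilon),\qquad rs\le\mathrm{poly}(n)\,\epsilon^{-2+c}.$$

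**Theorem 6.**

1. *A sequence that is agnostically learnable with subquadratic memory is agnostically SQ learnable, and is kernel approximable in $L_1$.*
2. *Suppose that $\log|\mathcal F_n|$ and $\log|\mathcal X_n|$ are polynomial in $n$. If the sequence is kernel approximable in $L_2$, then it is agnostically learnable with subquadratic memory, in one pass.*

The proofs are in Appendix C. The hinge loss of a predictor is at most its $L_1$ distance from the target. The first part therefore also gives approximation in the sense of Malach et al. (2021), with arbitrarily small loss.

### 5.1 Examples

#### Classes of large SQ dimension

**Corollary 7.** *Let $\mathcal F$ contain an almost-orthogonal list of length $N$, and let $1\le\log m\le\frac16(\log N)^{1/3}$. Suppose that, for every $f\in\mathcal F$, an $(m,r,s)$-algorithm run on $P_{\delta f}$ outputs $h$ with $\langle h,f\rangle\ge4/\sqrt N$ with probability at least $2/3$. Then*
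$$rs=\Omega\!\left(\frac1{\delta^2\log^2m}\right).$$

For parities $N=2^n$, so the bound holds for up to $2^{n^{1/3}/6}$ examples and any number of passes.

#### Conjunctions and halfspaces

**Corollary 8.** *Under the uniform distribution on $\{\pm1\}^n$, no class containing all conjunctions is agnostically learnable with subquadratic memory. In particular, this holds for halfspaces.*

Both conjunctions and halfspaces can be learned with memory $\mathrm{poly}(n)/\epsilon^2$, so the exponent is exactly $2$ for both.

#### Stochastic gradient descent

Consider a network of any depth, trained by any optimizer, whose weights and optimizer state occupy $s$ bits in total. Training on fresh examples is an $(m,1,s)$-algorithm. Training for $r$ epochs in a fixed order is an $(m,r,s)$-algorithm.

Suppose this procedure agnostically learns a class from polynomially many examples, with $rs\le\mathrm{poly}(n)\,\epsilon^{-2+c}$. By Thm. 6, a linear predictor over polynomially many fixed features already approximates the class. This holds for every batch size, and needs no assumption on the initialization and no computational hardness assumption.

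## 6 Discussion and Future Work

For a fixed input distribution, we have shown that SQ learnability is the same as noise tolerance with subquadratic memory. For agnostic learning, both are the same as approximability by a kernel class. Superpolynomial SQ lower bounds for a fixed distribution thus imply memory lower bounds against all streaming algorithms.

Several questions remain. The two parts of Thm. 6 use different norms, and we do not know whether $L_1$ approximability suffices for subquadratic memory. Our multi-pass argument needs the same order in every pass, so it does not cover reshuffling between epochs. It would also be interesting to extend Corollary 7 to $N^{\Omega(1)}$ examples.

Finally, our features depend on $\mathcal D$, and we do not construct them efficiently. For a recent separation between distribution-free SQ learning and distribution-independent features, see Patel (2026).

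## Appendix A. Proof of Thm. 1

We may assume $\rho<1$, so that $\delta<1/200$. Total variation distance is jointly convex, so we may fix the seed and assume that $\mathcal A$ is deterministic.

Let $Z_t=(x_t,y_t)$, for $t\in[m]$, be i.i.d. from the reference distribution $P_{\delta\psi}$. Let $i$ be an independent uniform element of $[N]$. Expectations and norms $\|\cdot\|_p$ are over both the sample and $i$. Conditional expectations are always taken with $i$ held fixed.

Put
$$\theta=4\delta,\qquad w_t=\frac{y_t}{2(1+\delta y_t\psi(x_t))},\qquad z_t=\theta\,w_t\,g_i(x_t).$$
Given the inputs, the $w_t$ are independent, have mean zero, and satisfy $|w_t|\le1$. In particular $|z_t|\le 1$. The likelihood ratio of $P_{\delta\eta_i}$ to $P_{\delta\psi}$ at $Z_t$ is
$$\frac{1+\delta y_t\eta_i(x_t)}{1+\delta y_t\psi(x_t)}=1+z_t .$$
For $0\le u\le t\le m$, let $e_\ell(u,t)$ be the elementary symmetric polynomial of degree $\ell$ in $z_{u+1},\dots,z_t$. Thus $e_0=1$, and $e_\ell(u,t)=0$ when $\ell>t-u$.

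### A.1 Low-degree terms given a short message

We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $Q$ of degree $\ell$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^{\ell/2}\|Q\|_2$ for all $p\ge2$.

**Lemma 9.** *Let $\xi_t$ be independent with mean zero and $|\xi_t|\le b$. For $p\ge2$ and real coefficients $c=(c_S)_{|S|=\ell}$,*
$$\Big\|\sum_{|S|=\ell}c_S\prod_{t\in S}\xi_t\Big\|_p\le(b\sqrt p)^\ell\,\|c\|_2 .$$

*Proof.* Given $\xi$, draw independent signs $\sigma_t$ with means $\xi_t/b$. Unconditionally these are independent uniform signs. By multilinearity, the polynomial $Q$ in the statement satisfies $Q(\xi)=b^\ell\,\mathbb E[Q(\sigma)\mid\xi]$. Apply Jensen's inequality and then Bonami's. ∎

**Lemma 10.** *Let $V$ be a function of the sample that takes at most $2^{4rs}$ values. For $1\le\ell\le L$ and $u\le t$,*
$$\big\|\,\mathbb E[e_\ell(u,t)\mid V]\,\big\|_L\le(\rho/2)^\ell .$$

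*Proof.* Let $S$ range over the $\ell$-element subsets of $\{u+1,\dots,t\}$. Write $w_S=\prod_{k\in S}w_k$ and $G_S(i)=\prod_{k\in S}g_i(x_k)$. Then
$$e:=e_\ell(u,t)=\theta^\ell\sum_Sw_S\,G_S(i).$$

*Step 1: a good event for the inputs.* Call a tuple $(S_1,\dots,S_L)$ *lonely* if some index belongs to exactly one of its sets. Fix such a tuple, and let $d_k$ be the number of its sets that contain $k$. With $j$ an independent copy of $i$,
$$\mathbb E_{x_1,\dots,x_m}\Big(\mathbb E_i\prod_{a=1}^LG_{S_a}(i)\Big)^2=\mathbb E_{i,j}\prod_k\mathbb E_x\big[(g_i(x)g_j(x))^{d_k}\big]\le\mathbb E_{i,j}|\langle g_i,g_j\rangle|\le\frac2N .$$
The first inequality holds because one factor equals $\langle g_i,g_j\rangle$ and the others have absolute value at most $1$.

Let $\kappa$ be the sum of $|\mathbb E_i\prod_aG_{S_a}(i)|$ over all lonely tuples. Let $\mathcal G$ be the event $\kappa\le1$, which depends only on the inputs. There are at most $m^{L^2}$ tuples, so Markov's inequality gives
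$$\Pr[\mathcal G^c]\le m^{L^2}\sqrt{2/N}\le m^{-L^2}.$$
Since $|e|\le(\theta m)^\ell$, it follows that
$$\big\|\,\mathbb E[\mathbf 1_{\mathcal G^c}\,e\mid V]\,\big\|_L\le(\theta m)^\ell m^{-L}\le\theta^\ell.\tag{3}$$

*Step 2: a Bessel-type inequality on $\mathcal G$.* Let $\xi_k$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\xi_k=0$, and $\mathbb E\xi_k^d\ge1$ for every integer $d\ge2$.

Fix inputs in $\mathcal G$ and coefficients with $\|c\|_2=1$. When we expand the $L$-th power below, the lonely tuples contribute at most $\kappa\le1$. Therefore
$$\mathbb E_i\Big(\sum_Sc_SG_S(i)\Big)^L\le1+\sum_{\text{not lonely}}\ \prod_{a}|c_{S_a}|\le1+\mathbb E\Big(\sum_S|c_S|\prod_{k\in S}\xi_k\Big)^L\le(3\sqrt L)^{\ell L},$$
where the last step is Lemma 9 with $b=2$.

Let $L'=L/(L-1)$, and let $\lambda:[N]\to\mathbb R$ satisfy $\mathbb E_i|\lambda(i)|^{L'}\le1$. Since $L$ is even, Hölder's inequality gives $\sum_Sc_S\,\mathbb E_i[\lambda G_S]\le(3\sqrt L)^\ell$ for every unit vector $c$. Hence, on $\mathcal G$,
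$$\Big(\sum_S\big(\mathbb E_i[\lambda(i) G_S(i)]\big)^2\Big)^{1/2}\le(3\sqrt L)^\ell.\tag{4}$$

*Step 3: conditioning on $V$.* For each value $v$ of $V$, let $a_v(i)=\mathbb E[\mathbf 1_{\mathcal G}\,e\mid V=v]$. By duality, choose $\lambda_v$ with $\mathbb E_i|\lambda_v|^{L'}\le1$ and $\mathbb E_i[\lambda_va_v]=(\mathbb E_i|a_v|^L)^{1/L}$. Define a function of the sample by
$$Y_v=\mathbf 1_{\mathcal G}\,\theta^\ell\sum_Sw_S\,\mathbb E_i[\lambda_v(i)G_S(i)].$$
Then $\mathbb E[Y_v\mid V=v]=(\mathbb E_i|a_v|^L)^{1/L}$.

Let $p=4rs+L$. Condition on the inputs and apply Lemma 9 to the variables $w_k$. By (4), $\|Y_v\|_p\le(3\theta\sqrt{Lp})^\ell$ for every $v$. Jensen's inequality now gives
$$\big\|\,\mathbb E[\mathbf 1_{\mathcal G}\,e\mid V]\,\big\|_L\le\big\|\max_v|Y_v|\big\|_L\le\Big(\sum_v\|Y_v\|_p^p\Big)^{1/p}\le2\,(3\theta\sqrt{Lp})^\ell .$$
Adding (3) gives the bound $(7\theta\sqrt{Lp})^\ell$. Finally, $p\le3Lrs$, so $7\theta\sqrt{Lp}\le28\sqrt3\,L\delta\sqrt{rs}\le\rho/2$. ∎

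### A.2 The states that cross a point of the stream

Let $M_{j,t}$ be the state in pass $j$ after reading $t$ examples. Thus $M_{1,0}$ is fixed and $M_{j+1,0}=M_{j,m}$. Define
$$B_t=(M_{j,t},M_{j,m})_{j\le r}.$$
This variable has at most $2rs$ bits, and $B_m$ determines the output.

For fixed $i$, call a random variable **$u$-past** if it is a function of $(B_u,Z_1,\dots,Z_u)$. Call it **$u$-future** if it is a function of $(B_u,Z_{u+1},\dots,Z_m)$. Since $B_u$ determines the initial state of every pass, $B_t$ is $u$-past for $t\le u$. It is $u$-future for $t\ge u$.

**Lemma 11.** *Let $U$ be $u$-past, let $U'$ be $u$-future, and let $t\ge u$. Then*
$$\mathbb E[UU'\mid B_t]=\mathbb E\big[\,\mathbb E[U\mid B_u]\,U'\mid B_t\big]=\mathbb E\big[\,U\,\mathbb E[U'\mid B_u,B_t]\mid B_t\big].$$

*Proof.* Fix a value $(b_j,f_j)_{j\le r}$, and let $f_0=M_{1,0}$. By induction on the pass, $B_u$ takes this value exactly when two conditions hold for every $j$:

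- In pass $j$, the examples $Z_1,\dots,Z_u$ lead from state $f_{j-1}$ to state $b_j$.
- In pass $j$, the examples $Z_{u+1},\dots,Z_m$ lead from state $b_j$ to state $f_j$.

This event is a product set, so the two parts of the sample are independent given $B_u$.

Let $\varphi$ be any function of $B_t$. Put $\bar U=\mathbb E[U\mid B_u]$ and $\bar U'=\mathbb E[U'\mid B_u,B_t]$. Both $U'\varphi$ and $\bar U'\varphi$ are $u$-future. Conditional independence and the tower property give
$$\mathbb E[UU'\varphi]=\mathbb E[\bar UU'\varphi]=\mathbb E[\bar U\bar U'\varphi]=\mathbb E[U\bar U'\varphi].\qquad∎$$

### A.3 The clipped likelihood ratio

Let $\Lambda_t=\mathbb E[\prod_{k\le t}(1+z_k)\mid B_t]$. Then $\Lambda_m$ is the likelihood ratio of $B_m$ under $P_{\delta\eta_i}$ and under $P_{\delta\psi}$. The left-hand side of Thm. 1 is therefore at most $\mathbb E(1-\Lambda_m)_+$.

Define $R_0=1$ and, for $t\ge1$,
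$$R_t'=\mathbb E[R_{t-1}(1+z_t)\mid B_t],\qquad R_t=\min(R'_t,2),\qquad \Delta_t=R'_t-R_t .$$
Both $R_t$ and $\Delta_t$ lie in $[0,2]$. By Lemma 11, $\Lambda_t=\mathbb E[\Lambda_{t-1}(1+z_t)\mid B_t]$. Since $1+z_t\ge0$, induction gives $R_t\le\Lambda_t$. It thus suffices to show that $\mathbb E(1-R'_m)_+\le\beta$.

Set
$$A_\ell(u,t)=\mathbb E[e_\ell(u,t)\mid B_u,B_t],\qquad W(u,t)=\sum_{\ell=1}^LA_\ell(u,t).$$
Lemma 10 gives $\|W(u,t)\|_L\le\sum_{\ell\ge1}(\rho/2)^\ell\le\rho$. Using also $(|a|-1)_+\le|a|^L$, we obtain
$$\mathbb E|W(u,t)|\le\rho,\qquad\mathbb E\big(|W(u,t)|-1\big)_+\le\rho^L,\qquad\mathbb E|A_L(u,t)|\le\rho^L.\tag{5}$$

**Lemma 12.** *For $1\le t\le m$,*
$$R'_t-1=\mathbb E\Big[W(0,t)+\sum_{u=1}^tR_{u-1}z_uA_L(u,t)-\sum_{u=1}^{t-1}\Delta_u\big(1+W(u,t)\big)\ \Big|\ B_t\Big].$$

*Proof.* Let $Q(u,t)=\sum_{\ell=0}^Le_\ell(u,t)$. The recursion $e_\ell(u-1,t)=e_\ell(u,t)+z_ue_{\ell-1}(u,t)$ gives
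$$Q(u-1,t)=(1+z_u)Q(u,t)-z_ue_L(u,t).$$
Multiply by $R_{u-1}$ and condition on $B_t$. The variable $R_{u-1}(1+z_u)$ is $u$-past and $Q(u,t)$ is $u$-future. The first equality of Lemma 11 therefore yields
$$\mathbb E[R_{u-1}Q(u-1,t)\mid B_t]=\mathbb E\big[(R_u+\Delta_u)Q(u,t)-R_{u-1}z_ue_L(u,t)\mid B_t\big].$$
Sum over $u=1,\dots,t$. The terms $R_uQ(u,t)$ telescope, and $Q(t,t)=1$, so
$$R'_t=\mathbb E\Big[Q(0,t)+\sum_{u=1}^tR_{u-1}z_ue_L(u,t)-\sum_{u=1}^{t-1}\Delta_uQ(u,t)\ \Big|\ B_t\Big].$$
By the second equality of Lemma 11, we may replace $e_L(u,t)$ by $A_L(u,t)$, and $Q(u,t)$ by $1+W(u,t)$. ∎

*Proof of Thm. 1.* We first show that clipping removes little mass. We have $\Delta_t=(R'_t-2)_+$. Since $\Delta_u\in[0,2]$,
$$-\Delta_u(1+W(u,t))\le2\big(|W(u,t)|-1\big)_+ .$$
Also $|R_{u-1}z_u|\le2$. Lemma 12 and (5) then give
$$\mathbb E\Delta_t\le\mathbb E\big(|W(0,t)|-1\big)_++2\sum_{u=1}^t\mathbb E|A_L(u,t)|+2\sum_{u=1}^{t-1}\mathbb E\big(|W(u,t)|-1\big)_+\le4m\rho^L .$$

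Now apply Lemma 12 at $t=m$, using
$$\Delta_u\big(1+|W(u,m)|\big)\le2\Delta_u+2\big(|W(u,m)|-1\big)_+ .$$
We conclude that
$$\mathbb E(1-R'_m)_+\le\rho+2m\rho^L+m\big(8m\rho^L+2\rho^L\big)\le\rho+12m^2\rho^L=\beta.\qquad∎$$

## Appendix B. Proofs from Sec. 4

### B.1 Proof of Thm. 3

Write $N=N_0$. The algorithm maintains a label function $\psi$, initially $0$.

In each round it takes the list $(g_j)$ that Corollary 2 provides for $\psi$, and makes the queries $y\,g_j(x)$. Since $\mathcal D$ is known, this estimates every $\langle\eta-\psi,g_j\rangle$ to within $1/(2N)$. There are two cases.

- *All estimates are at most $3/(2N)$ in absolute value.* Then $|\langle\eta-\psi,g_j\rangle|\le2/N$ for all $j$. By Corollary 2, $\mathrm{TV}(\mathcal A(\delta\eta),\mathcal A(\delta\psi))\le\beta$. The algorithm draws its own sample from $P_{\delta\psi}$, runs $\mathcal A$ on it, and returns the result.
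- *Some estimate is larger.* This identifies $g\in\{\pm g_j\}$ with $\langle\eta-\psi,g\rangle\ge1/N$. The algorithm replaces $\psi$ by $\psi+g/N$, clipped to $[-1,1]$.

Clipping does not increase the pointwise distance to $\eta$. Each update therefore decreases $\langle\eta-\psi,\eta-\psi\rangle$ by at least $2/N^2-1/N^2=1/N^2$. This quantity is initially at most $1$, so there are at most $N^2$ updates. The number of queries is at most $(N^2+1)(N-1)\le N^3$. ∎

### B.2 Proof of Thm. 4

We first choose the noise level at which the learner will be simulated.

**Lemma 13.** *Assume (c). For all $n$ and $\alpha$ there are $\delta$ and $L$ such that the learner with parameters $(n,\alpha,\delta)$ has $\beta\le1/6$ and $N_0\le\mathrm{poly}(n,1/\alpha)$.*

*Proof.* Let $k=\max(n,1/\alpha)\ge2$. For some constant $a\geq1$ we have $m\le(k/\delta)^a$ and $rs\le k^a\delta^{-2+c}$.

Fix an even constant $L\ge(16a+4)/c$. Take $\delta=k^{-b}$, where the constant $b\ge1$ is large enough that, for all $k\ge2$,
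$$100Lk^{a/2}\le\delta^{-c/4}\qquad\text{and}\qquad\delta^{c/4}+12\delta\le1/6.$$
Then $\rho\le100Lk^{a/2}\delta^{c/2}\le\delta^{c/4}$ and $m\le\delta^{-2a}$. Hence $m^2\rho^L\le\delta$ and $\beta\le1/6$. Finally, $N_0\le2k^{8abL^2}$. ∎

*(c) implies (a).* Apply Thm. 3 with the parameters of Lemma 13. The resulting SQ algorithm has polynomial complexity and succeeds with probability at least $2/3-1/6=1/2$. Amplify it as in Sec. 2.2.

*(a) implies (b).* Take an SQ learner with $q$ queries, tolerance $\tau$ and success probability $0.9$. Write each query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. The mean of $\phi_0$ is known.

Round $\phi_1$ to multiples of $\tau/4$, and average $y\phi_1(x)/\delta$ over $k=O(\log(2q)/(\delta\tau)^2)$ fresh noisy examples. By Hoeffding's inequality, with probability at least $0.9$ all $q$ averages are within $\tau/2$ of the corresponding noiseless expectations.

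Store each answer to precision $\tau/4$. The stored answers take $O(q\log(2/\tau))$ bits, and the running sum takes $O(\log(k/\tau))$ bits. This is a one-pass learner with success probability at least $0.8$.

*(b) implies (c).* Take $c=1$. ∎

## Appendix C. Proofs from Sec. 5

### C.1 Proof of Thm. 5

*(d) implies (a).* Take a kernel class of size $q$ that contains, for each $f$, a function $p_f$ with $\mathbb E|f-p_f|\le\alpha/2$. Query $y\phi_j(x)$ for all $j$, with tolerance $\alpha/(2q)$. This estimates every $\langle\eta,p_f\rangle$ to within $\alpha/2$, and hence every $\langle\eta,f\rangle$ to within $\alpha$. The function $f$ with the largest estimate has excess error at most $\alpha$.

*(c) implies (d).* Fix $n$ and $\alpha$. Let $\mathcal A$ be the learner for accuracy $\alpha/4$, with $\delta$ and $L$ from Lemma 13. Put $N=\max(N_0,\lceil17/\alpha^2\rceil)$, and let $\mathcal C$ be the set of label functions $\eta$ with $\langle\eta,f\rangle>\alpha$ for some $f\in\mathcal F_n$.

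We claim that $\mathcal C$ contains no almost-orthogonal list $\eta_1,\dots,\eta_N$. Suppose that it does. On $P_{\delta\eta_i}$, the learner outputs $h$ with $\langle\eta_i,h\rangle>\alpha/2$ with probability at least $2/3$. By Thm. 1 with $\psi=0$, this event has probability at least $1/2$ when $h\sim\mathcal A(0)$ and $i$ is independent and uniform. But by (1), each $h$ satisfies it for at most $8/\alpha^2<N/2$ indices. This contradiction proves the claim.

Now build a list $\phi_1,\dots,\phi_q$ from $\mathcal C$ as in Corollary 2, with threshold $1/N$. By the claim, $q<N$. Every $\eta\in\mathcal C$ has $\max_j|\langle\eta,\phi_j\rangle|>1/N$. For $f\in\mathcal F_n$, the minimax theorem gives
$$\min_{\|a\|_1\le N}\mathbb E\Big|f-\sum_ja_j\phi_j\Big|=\max_{\eta:\mathcal X_n\to[-1,1]}\Big(\langle\eta,f\rangle-N\max_j|\langle\eta,\phi_j\rangle|\Big).$$
If $\eta\notin\mathcal C$, the expression being maximized is at most $\alpha$. If $\eta\in\mathcal C$, it is negative. After padding with zero features, we have the required kernel class of size $N$. ∎

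### C.2 Proof of Thm. 6

*Part 1.* The excess error of any hypothesis on $\delta\eta$ is $\delta$ times its excess error on $\eta$. Running the given learner on $P_{\delta\eta}$ with $\epsilon=\alpha\delta$ therefore satisfies (c). Apply Thms. 4 and 5.

*Part 2.* Suppose that $L_2$ accuracy $\alpha$ is achieved by a kernel class of size $q\le(n/\alpha)^a$, where $a\ge1$. Take $\alpha=\epsilon^{1/(2a)}$, so that $q\le n^a\epsilon^{-1/2}$. Let $p_f$ be the approximation of $f$. We estimate the two terms of
$$\langle\eta,f\rangle=\langle\eta,p_f\rangle+\mathbb E\big[y\,(f(x)-p_f(x))\big]$$
to within $\epsilon/2$ each, simultaneously for all $f$.

For the first term, estimate every $\langle\eta,\phi_j\rangle$ to within $\epsilon/(2q)$, as in the proof that (a) implies (b), with $\delta=1$. This takes polynomially many examples and $O(q\log(n/\epsilon))$ bits.

The variable in the second term has variance at most $\alpha^2$ and absolute value at most $q+1$. By Bernstein's inequality and a union bound, it suffices to store
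$$O\Big(\Big(\frac{\alpha^2}{\epsilon^2}+\frac q\epsilon\Big)\log(2|\mathcal F_n|)\Big)\le\mathrm{poly}(n)\big(\epsilon^{-2+1/a}+\epsilon^{-3/2}\big)$$
examples, of $\mathrm{poly}(n)$ bits each.

Each of the two steps succeeds with probability at least $0.9$. When both do, the function with the largest estimate has excess error at most $\epsilon$. The memory bound holds with $c=\min(1/a,1/2)$. ∎

### C.3 Proofs of the examples

*Proof of Corollary 7.* Choose an even $L$ with $\log m+4\le L\le\log m+6$. Then $L\le7\log m$, so
$$\log N_0\le197\log^3m\le\log N.$$
Suppose that $\rho\le1/4$. Then $\beta\le1/4+12/256<3/8$.

Apply Thm. 1 with $\psi=0$ to the almost-orthogonal list $f_1,\dots,f_N$. By (1), any fixed $h$ has $\langle h,f_i\rangle\ge4/\sqrt N$ for at most $N/8$ indices. The average success probability is therefore at most $3/8+1/8<2/3$, a contradiction. Hence $\rho>1/4$, which gives $rs>(2800\,\delta\log m)^{-2}$. ∎

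*Proof of Corollary 8.* Let $k=\lfloor\log n\rfloor$ and $\alpha=2^{-k}$. For $S\subseteq[n]$ of size $k$, let $\chi_S(x)=\prod_{j\in S}x_j$. Let $f_S$ equal $1$ when $x_j=1$ for all $j\in S$, and $-1$ otherwise. Then $\langle f_S,\chi_S\rangle=2\alpha$.

Suppose that a kernel class of size $q$ approximates every $f_S$ to within $\alpha$ in $L_1$. The approximation of $f_S$ has inner product at least $\alpha$ with $\chi_S$, so some feature satisfies $|\langle\phi_j,\chi_S\rangle|\ge\alpha/q$. By Parseval's identity, each feature does so for at most $q^2/\alpha^2$ sets. Therefore
$$q^3\ge\alpha^2\binom nk=n^{\Omega(\log n)},$$
while $1/\alpha\le n$. The class is not kernel approximable in $L_1$, and the corollary follows from Thm. 6. ∎
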